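# Robustly Consistent Rank-1 Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a rank-one matrix can be fitted to perturbed entries revealed on an arbitrary mask. The true matrix has entries in $[\rho^{-1},\rho]$, and we ask for a rank-one estimate whose squared residual is at most $\gamma$ times the squared size of the perturbation. A convex program in the log-space achieves $\gamma=O(\log\rho)$, which is optimal among deterministic methods that ignore the labels of rows and columns. A second algorithm breaks this symmetry with random phases and achieves $\gamma=O(\log\rho/\log\log\rho)$. A reduction from Unique Games shows that this is the best order possible in polynomial time. None of these bounds depends on the dimensions, the mask, or the size of the perturbation.

## 1 Introduction

Let $A=xy^T\in\mathbb R^{m\times n}$, and suppose that we see $A^R_{ij}=A_{ij}+\Delta_{ij}$ for $(i,j)$ in a set $\Omega$. The perturbation $\Delta$ is arbitrary. The mask $\Omega$ defines a bipartite graph $G$ on the rows $I_x$ and the columns $I_y$, which we assume connected.

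Hendrickx, Olshevsky and Saligrama [1] call an algorithm *consistent* if it returns $A$ whenever $\Delta=0$. Thus, when a rank-one matrix explains the data exactly, the algorithm finds it. We ask for the robust form of this property: *when a rank-one matrix explains the data approximately, can we find one that explains it nearly as well?*

Define
$$\operatorname{res}(X)=\sum_{(i,j)\in\Omega}(X_{ij}-A^R_{ij})^2,$$
so that $\operatorname{res}(A)=\|\Delta\|_F^2$. We call an algorithm **$\gamma$-consistent** on a class of matrices if, for every $A$ in the class, every mask and every $\Delta$, it returns a matrix $\hat A$ of rank at most one with
$$\operatorname{res}(\hat A)\le\gamma\|\Delta\|_F^2 .$$
For randomized algorithms we take the expectation. The output need not belong to the class. By the triangle inequality, $\sqrt\gamma$ is within $1$ of the worst-case amplification of the perturbation on the revealed entries.

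We work with the class used for the Markov chain method of [1], namely the set $\mathcal A_\rho$ of rank-one matrices with all entries in $[\rho^{-1},\rho]$, where $\rho$ is known. With unlimited computation, least squares gives $\gamma=1$. We would like to know what is possible in polynomial time.

## 2 Related Work

Estimation in the log-space on arbitrary masks is studied in [1, 2], and a stable semidefinite relaxation is given in [3]. These works bound the recovery error, with factors that depend on the graph or the dimensions. We show that the two algorithms of [1] cannot achieve the best $\gamma$.

Minimizing $\operatorname{res}$ is rank-one approximation with missing data. Gillis and Glineur [4] proved it NP-hard at inverse-polynomial additive accuracy. Razenshteyn, Song and Woodruff [5] ruled out some constant factor under an average-case hypothesis. The algorithms of [5, 6, 7] need structured weights, or allow a larger output rank or an additive error. We are not aware of an earlier polynomial-time multiplicative guarantee for arbitrary masks with a rank-one output.

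Our algorithms use several known tools. The first uses a one-sided version of Huber's loss [8]. The second uses Singer's relaxation of angular synchronization [9] and Gaussian projections as in [10]. Wrapping real differences around a circle appears in [11].

Our reduction follows the scheme of Khot, Kindler, Mossel and O'Donnell [12] and uses the invariance principle [13]. The closest construction is Lee's cyclic-shift test for length-bounded cuts [14]. Our constraints can be violated at a finite price, which calls for a different test and a different analysis. Raghavendra [15] shows that semidefinite programming is optimal for constraint problems over finite domains, but that theorem does not evaluate the optimal ratio.

### 2.1 Our contributions

*Our first contribution is an $O(\log\rho)$-consistent convex method.* On positive data it also achieves $\gamma=O(m+n)$ with no bound on the entries. We show that $\log\rho$ is optimal among equivariant methods.

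*Our main contribution is to show that the best factor achievable in randomized polynomial time is*
$$\gamma=\Theta\!\left(\frac{\log\rho}{\log\log\rho}\right).$$
The upper bound is unconditional. The lower bound assumes $\mathrm{NP}\ne\mathrm{RP}$ and uses the NP-hardness of Unique Games, conjectured by Khot [16] and proved in the recent preprint [17]. A reader who prefers not to rely on that preprint may read the lower bound as conditional on Khot's conjecture.

## 3 The first algorithm: an asymmetric loss in the log-space

Suppose for now that the revealed entries are positive. Write a positive rank-one matrix as $X(u)_{ij}=e^{u_i-u_j}$ with $u\in\mathbb R^{I_x\cup I_y}$, and set
$$w_{ij}=(A^R_{ij})^2,\qquad \beta_{ij}=\log A^R_{ij},\qquad t_{ij}(u)=u_i-u_j-\beta_{ij}.$$
Then
$$\operatorname{res}(X(u))=\sum_\Omega w_{ij}f(t_{ij}(u)),\qquad f(t)=(e^t-1)^2 .$$

The function $f$ grows exponentially on the right and is bounded on the left. A convex substitute that stays below a multiple of $f$ on $[-L,\infty)$ can therefore have only a slope of order $1/L$ on the left. For $L\ge1$ we take the convex, continuously differentiable function
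$$g(t)=\begin{cases}(e^t-1)^2,&t\ge0,\\ t^2,&-1/L\le t\le0,\\ 2|t|/L-1/L^2,&t\le-1/L.\end{cases}$$

> **Algorithm 1: Asymmetric Log-Space Fit**
>
> 1. **Input:** positive revealed entries and $L\ge1$.
> 2. Let $u^0$ be the minimizer of $\sum_\Omega w_{ij}g(t_{ij}(u))$ of least Euclidean norm.
> 3. Return $\hat A=X(u^0)$.

### 3.1 Accuracy Results

**Theorem 1.** *Let $A$ and $A^R$ be positive. Suppose that either*

*(a) $A^R_{ij}\le e^LA_{ij}$ on $\Omega$, or*

*(b) $L\ge m+n$.*

*Then Algorithm 1 satisfies $\operatorname{res}(\hat A)\le9L\|\Delta\|_F^2$.*

For $A\in\mathcal A_\rho$ and arbitrary real data, we first project each revealed entry onto $[\rho^{-1},\rho]$. The projected entry is within $|\Delta_{ij}|$ of both $A_{ij}$ and $A^R_{ij}$, and (a) holds with $L=2\log\rho$. A factor $\gamma$ for the projected data thus gives a factor $2\gamma+2$ for the original data.

**Corollary 1.** *For $\rho\ge2$, projection followed by Algorithm 1 is $(36\log\rho+2)$-consistent on $\mathcal A_\rho$.*

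## 4 Lower bounds

Call a deterministic algorithm *equivariant* if permuting the rows and columns of its input permutes its output in the same way. Algorithm 1 is equivariant, and so are the weighted log-least squares and Markov chain methods of [1].

**Theorem 2.** *For $\rho\ge2$, an equivariant algorithm that is $\gamma$-consistent on $\mathcal A_\rho$ has $\gamma\ge\frac18\log_2\rho$, whatever its running time.*

The example is a cycle on which the best fit gives up one entry, while symmetry forbids choosing which. One might hope that breaking such ties restores a constant factor. The next theorem shows that an efficient algorithm can gain at most a factor of order $\log\log\rho$.

**Theorem 3.** *There are absolute constants $c_0,\rho_0>0$ such that, for every fixed $\rho\ge\rho_0$, Unique Games reduces in polynomial time to the following problem. Given a connected mask, revealed entries taking two values in $[1,\rho]$, and a number $\delta^2>0$, distinguish between:*

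*(i) some $A\in\mathcal A_\rho$ has $\operatorname{res}(A)\le\delta^2$;*

*(ii) every real matrix $X$ of rank at most one has*
$$\operatorname{res}(X)>c_0\frac{\log\rho}{\log\log\rho}\,\delta^2 .$$

By Markov's inequality, a randomized polynomial-time algorithm with $\gamma\le\frac{c_0}2\log\rho/\log\log\rho$ would distinguish these cases with one-sided error. Note that (ii) places no bound on the entries of $X$.

## 5 The second algorithm: rounding with random phases

### 5.1 Algorithm Description

The convex fit may underestimate many entries a little, when it would be cheaper to underestimate a few of them a lot. To gather these deficits together, we estimate the logarithms of the factors a second time, modulo a period $R\ge1$. This problem has a semidefinite relaxation whose value is $O(\|\Delta\|_F^2)$ regardless of $\rho$. We then correct $u^0$ by a sawtooth function of the resulting phases.

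Let $\omega(x)=\exp(2\pi\sqrt{-1}\,x/R)$. Define an increasing function $\Psi$ by
$$\Psi(x)=\log\Big(1+\frac{e^R-1}{R}\,x\Big)\quad(0\le x\le R),\qquad \Psi(x+R)=\Psi(x)+R,$$
and define $\Phi:\mathbb C\to\mathbb R$ by
$$\Phi(r\,\omega(x))=\min(1,Rr)\,\big(x-\Psi(x)\big),\qquad r\ge0 .$$
The logarithmic shape of the tooth is what makes the correction effective for deficits of every size.

> **Algorithm 2: Phase Rounding**
>
> 1. Compute $u^0$ by Algorithm 1.
> 2. Find complex unit vectors $V_\ell$, $\ell\in I_x\cup I_y$, minimizing $\sum_\Omega w_{ij}\|V_i-\omega(\beta_{ij})V_j\|^2$.
> 3. Draw a standard complex Gaussian vector $\Gamma$ and set $Z_\ell=\omega(-u^0_\ell)\,\Gamma^TV_\ell$.
> 4. Return $\hat A=X(\hat u)$, where $\hat u_\ell=u^0_\ell+\Phi(Z_\ell)$.

**Computational Efficiency.** Step 2 is a semidefinite program. In Step 1, shrinking a gap between consecutive sorted coordinates of $u$ to $\max|\beta_{ij}|$ does not increase the objective. Hence some minimizer lies in a box of polynomial size, and our residual bounds hold for any minimizer. For rational input of bit length $N$, both programs can therefore be solved to accuracy $2^{-\mathrm{poly}(N)}$ in polynomial time.

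This accuracy suffices. Exactly completable data can be handled by propagation. Otherwise, some cycle of $G$ has a rational alternating product different from $1$, which forces every $X(u)$ to have residual at least $2^{-\mathrm{poly}(N)}$. Numerical errors thus affect only the constants, and we give the proofs in exact arithmetic.

### 5.2 Accuracy Results

**Theorem 4.** *Let $A$ and $A^R$ be positive, with $A^R_{ij}\le e^LA_{ij}$ on $\Omega$. Then Algorithm 2 satisfies*
$$\mathbb E\operatorname{res}(\hat A)\le\Big(\frac{36L}{R}+2200\,e^{6R}\Big)\|\Delta\|_F^2 .$$

For $L\ge2$, the choice $R=\max(1,\frac1{12}\log L)$ makes the factor $O(L/\log L)$. Part (a) of the next corollary therefore matches Theorem 3. The other two parts allow unknown signs.

**Corollary 2.** *Let $\rho\ge16$. The following are achievable in randomized polynomial time.*

*(a) $\gamma=O(\log\rho/\log\log\rho)$ on $\mathcal A_\rho$.*

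*(b) $\gamma=O\big(\log\rho/\log\log\rho+\sqrt{\log(m+n)}\big)$ on the rank-one matrices $A$ with $|A|\in\mathcal A_\rho$.*

*(c) $\gamma=O(m+n)$ on all real rank-one matrices, provided the revealed entries are nonzero.*

## 6 Conclusions

For entries in $[\rho^{-1},\rho]$, robust consistency costs a factor $\Theta(\log\rho)$ for equivariant methods and $\Theta(\log\rho/\log\log\rho)$ for efficient ones. These statements concern the fit on the revealed entries, and not the error on the hidden ones. We have not optimized the constants, and we do not claim that parts (b) and (c) of Corollary 2 are tight.

# Supplementary Material

We repeatedly use the elementary bounds
$$f(t)\ge\tfrac13\min(t^2,1)\ \text{ for all }t,\qquad f(t)\le\min(t^2,1)\ \text{ for }t\le0. \tag{1}$$

## A Proof of Theorem 1

For $t\le0$ we have $g(t)\ge\min(t^2,|t|/L)$ and $|g'(t)|=2\min(|t|,1/L)$. On $[-L,0]$ we also have $g(t)\le\min(t^2,2)$. For $t\ge0$ we have $g'(t)\ge g(t)=f(t)$. Together with (1), these give
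$$f\le Lg,\qquad f\le L|g'|,\qquad g\le6f\ \text{ on }[-L,\infty). \tag{2}$$
Write $A=X(u^*)$, $t^*=t(u^*)$ and $t^0=t(u^0)$. We omit the indices $ij$ in sums over $\Omega$.

**Part (a).** Here $t^*\ge-L$, so
$$\sum w\,g(t^0)\le\sum w\,g(t^*)\le6\|\Delta\|_F^2. \tag{3}$$
The claim follows from $f\le Lg$.

**Part (b).** Sort the coordinates of $u^*-u^0$, and shrink to $1$ every gap between consecutive values that exceeds $1$. Call the resulting vector $z$. For a revealed entry put $s=t^*-t^0$ and $\tau=z_i-z_j$. Then $\tau$ has the sign of $s$, and
$$\min(|s|,1)\le|\tau|\le\min(|s|,L).$$
We claim that
$$f(t^0)/L\le-g'(t^0)\tau+9f(t^*). \tag{4}$$

If $|s|\ge1$ and $g'(t^0)s<0$, then $-g'(t^0)\tau\ge|g'(t^0)|$, and (2) gives (4). Otherwise $-g'(t^0)\tau\ge-g'(t^0)s$, and there are two cases.

- If $t^*\ge-1$, convexity and (2) give $-g'(t^0)s\ge g(t^0)-g(t^*)\ge f(t^0)/L-6f(t^*)$.
- If $t^*<-1$, then $t^0\le0$, since $t^0>0$ falls under the case already treated. Hence $f(t^0)/L+g'(t^0)\tau\le1+2\le9f(t^*)$.

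Optimality of $u^0$ gives $\sum w\,g'(t^0)\tau=0$. Summing (4) with the weights $w$ completes the proof. □

## B Proofs of the Lower Bounds

### B.1 Equivariant methods: proof of Theorem 2

Let $m=n=\lfloor\log_2\rho\rfloor+1$. Reveal the value $1$ at the positions $(i,i)$ and the value $2$ at the positions $(i+1,i)$, with indices taken modulo $n$. The matrix $A_{ij}=2^{i-j}$, $1\le i,j\le n$, belongs to $\mathcal A_\rho$. It matches every revealed entry except $(1,n)$, so $\|\Delta\|_F^2<4$.

The data is invariant under a simultaneous cyclic shift of the rows and columns. An equivariant output therefore takes one value $a$ at the first set of positions and one value $b$ at the second. Having rank at most one forces $a^n=b^n$, so $|a|=|b|$. The residual is $n\big((a-1)^2+(b-2)^2\big)\ge n/2$, and $\gamma\ge n/8$. □

### B.2 Efficient methods: proof of Theorem 3

*High-level idea of proof.* We build two Markov chains on a set of heights. The chain $D$ climbs by a fixed large step and rarely falls. The chain $P$ climbs only by small steps, but falls at every scale. One family of entries asks $u$ to climb along $D$, and a second, of small weight, forbids it to climb quickly along $P$. A function of a single coordinate can do both. A function with no influential coordinate behaves like a function of Gaussian variables, for which we show that this is impossible.

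Fix $k=2500$ and an integer $h\ge5$, and set
$$q=k(2^h+1),\qquad\lambda=h\log2,\qquad\rho=\rho_h=e^{\lambda q},\qquad\eta=\rho^{-3}.$$
We prove a gap of $2^h/1600$ on $\mathcal A_{\rho_h}$. This suffices, because $\rho_h\le\rho'<\rho_{h+1}$ implies $\log\rho'/\log\log\rho'=\Theta(2^h)$.

#### Step 1: the two chains

Let $[q]=\{0,\dots,q-1\}$, with inner product $\langle\varphi,\psi\rangle=q^{-1}\sum_a\varphi(a)\psi(a)$. Let $H_0$ be the space of mean-zero functions. A transition matrix $T$ acts by $(T\psi)(a)=\sum_bT(a,b)\psi(b)$.

The chain $D$ moves from $a$ to $a+k\bmod q$ with probability $1-\eta$, and to a uniformly random point otherwise.

A *chord* is a pair
$$(a,b)=\big(r+k\,i\,2^j,\ r+k(i+1)2^j\big),\qquad 0\le r<k,\quad0\le j\le h,\quad0\le i<2^{h-j}.$$
Let $C_{ab}$ be the transition matrix of the permutation $a\to a+1\to\dots\to b\to a$ that fixes all other points. Define
$$P=I+\frac1{\kappa}\sum_{\text{chords}}(C_{ab}-I),\qquad\kappa=4k(h+1).$$
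Each point lies in at most $2k(h+1)$ of the intervals $[a,b]$. Thus $P$ is doubly stochastic, with diagonal entries at least $1/2$. It never moves up by more than one. Write $\|\varphi\|_P^2=\|\varphi\|^2-\|P^T\varphi\|^2$.

**Lemma B.1.** *Both $P$ and $D$ have norm less than $1$ on $H_0$. With $\Lambda=32kh$, all $\varphi,\psi\in H_0$ satisfy*
$$|\langle\varphi,(I-D)\psi\rangle|\le\Lambda\|\varphi\|_P\|\psi\|_P. \tag{5}$$

*Proof.* Since $2P-I$ is doubly stochastic, $\|(2P^T-I)\varphi\|\le\|\varphi\|$. Expanding gives $\|P^T\varphi\|^2\le\langle\varphi,P\varphi\rangle$. Hence
$$\|\varphi\|_P^2\ge\langle\varphi,(I-P)\varphi\rangle=\frac1{2q}\sum_{a,b}P(a,b)(\varphi(a)-\varphi(b))^2 .$$
Every downward chord and every step $a\to a+1$ has probability at least $1/\kappa$. With $Q(\varphi)=\sum_{\text{chords}}(\varphi(a)-\varphi(b))^2$, we obtain
$$\|\varphi\|_P^2\ge\frac{Q(\varphi)}{2q\kappa},\qquad\|\varphi\|_P^2\ge\frac{(\max\varphi-\min\varphi)^2}{2q^2\kappa}\ge\frac{\|\varphi\|^2}{2q^2\kappa}. \tag{6}$$
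In particular $\|P\|<1$ on $H_0$. On this space $D=(1-\eta)D_0$, where $D_0$ is the shift by $k$, so $\|D\|<1$ as well.

Put $J(a,b)=\varphi(a)(\psi(a)-\psi(b))$. Then $q\langle\varphi,(I-D_0)\psi\rangle$ is the sum of $J$ along the $k$ cycles of the shift. We have the identities
$$\begin{aligned}J(a,c)+J(c,b)&=J(a,b)+(\varphi(c)-\varphi(a))(\psi(c)-\psi(b)),\\ J(a,b)+J(b,a)&=(\varphi(a)-\varphi(b))(\psi(a)-\psi(b)).\end{aligned}$$
On each cycle, use the first identity to merge adjacent chords, one dyadic level at a time. Then apply the second to the longest chord and the returning step.

The result is a sum of products of a chord difference of $\varphi$ and a chord difference of $\psi$. Each chord is used at most once in each role. By Cauchy–Schwarz and (6),
$$|\langle\varphi,(I-D_0)\psi\rangle|\le q^{-1}\sqrt{Q(\varphi)Q(\psi)}\le2\kappa\|\varphi\|_P\|\psi\|_P .$$
Finally, $I-D=(1-\eta)(I-D_0)+\eta I$ on $H_0$. Using (6) again, (5) holds with the constant $2\kappa+2\eta q^2\kappa\le4\kappa\le\Lambda$. □

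#### Step 2: a weighted instance

A Unique Games instance is a bipartite graph, without isolated vertices, with a permutation $\pi_e$ of an alphabet of size $d$ on each edge $e=(v,z)$. A labeling $\sigma$ satisfies $e$ if $\sigma(v)=\pi_e(\sigma(z))$. The value of the instance is the largest fraction of edges that a labeling satisfies. The statement of [16, 17] is that, for all $\eta,\varepsilon_0\in(0,1/2)$, there is a $d$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\varepsilon_0$.

Introduce a real variable $u(z,a)$ for each right vertex $z$ and each $a\in[q]^d$. For $T\in\{P,D\}$, sample a pair of variables as follows.

1. Let $v$ be the left end of a random edge. Choose independent random edges $e=(v,z)$ and $e'=(v,z')$ at $v$.
2. Choose $a\in[q]^d$ uniformly. Obtain $b$ by applying $T$ independently to each coordinate of $a$.
3. Output $\xi=(z,a\circ\pi_e)$ and $\xi'=(z',b\circ\pi_{e'})$, where $(a\circ\pi)_l=a_{\pi(l)}$.

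Write $\mathbb E_T$ for the corresponding expectation. In both experiments, $\xi$ and $\xi'$ have the same marginal law $\nu$. With $\partial u=u(\xi')-u(\xi)$, define
$$\operatorname{Val}(u)=\mathbb E_Df(\partial u-k\lambda)+8^{-h}\,\mathbb E_Pf(\partial u)+\eta\,\mathbb E_{\nu\otimes\nu}f(\partial u).$$

**Proposition B.1.** *If the game has value at least $1-\eta$, then some $u$ with values in $[0,\log\rho]$ has $\operatorname{Val}(u)\le3\cdot2^{-h}$.*

*Proof.* Take $u(z,a)=\lambda a_{\sigma(z)}$ for an optimal labeling $\sigma$. Every value of $f$ that occurs is at most $\rho^2$. With probability at least $1-2\eta$ both edges are satisfied, and then $\partial u=\lambda(b_{\sigma(v)}-a_{\sigma(v)})$.

Under $D$, this equals $k\lambda$ unless the coordinate is resampled or wraps around. Resampling has probability $\eta$. Wrapping has probability at most $2^{-h}$ and costs at most $1$. Under $P$ we have $\partial u\le\lambda$, so $f(\partial u)\le4^h$. Therefore
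$$\operatorname{Val}(u)\le2^{-h}+8^{-h}4^h+6\eta\rho^2\le3\cdot2^{-h}.\qquad\square$$

**Proposition B.2.** *There is $\varepsilon_0>0$, depending on $h$ but not on $d$, such that if some $u$ has $\operatorname{Val}(u)\le1/100$, then the game has value greater than $\varepsilon_0$.*

*Proof.* Translate $u$ so that $0$ is a median under $\nu$. The third term of $\operatorname{Val}$ gives, for every $M>0$,
$$\nu(|u|>M)\le\frac{4}{100\,\eta\,(e^M-1)^2}.$$
Fix an integer $M=M(h)$ for which this is at most $1/100$. Let $\bar u$ be obtained by projecting $u$ onto $[-M,M]$ and rounding down.

We have $\partial\bar u\le(\partial u)_++1$ and $e^{2t_+}\le2f(t)+2$. Hence
$$\mathbb E_Pe^{2\partial\bar u}\le e^2\big(2\cdot8^h/100+2\big)\le8^h .$$
By (1), $\Pr_D(\partial u<k\lambda-1)\le3/100$. Allowing for the projection at either end gives
$$\Pr_D(\partial\bar u<k\lambda-2)\le1/20 .$$
By Markov's inequality, with probability at least $1/2$ the vertex $v$ is *good*, meaning that
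$$\mathbb E_P[e^{2\partial\bar u}\mid v]\le4\cdot8^h,\qquad\Pr_D(\partial\bar u\ge k\lambda-2\mid v)\ge4/5. \tag{7}$$

For integers $|s|\le M$, let $\chi_{z,s}(a)$ be the indicator of $\bar u(z,a)=s$. Fix a good $v$, and put
$$F_s(a)=\mathbb E_{e=(v,z)}\,\chi_{z,s}(a\circ\pi_e).$$
These functions are nonnegative and sum to one. Since $e$ and $e'$ are independent given $v$,
$$\Pr_T\big(\bar u(\xi)=s,\ \bar u(\xi')=s'\mid v\big)=\langle F_s,T^{\otimes d}F_{s'}\rangle .$$

Take $d_0$ and $\tau_0$ from Lemma D.2, for an accuracy that is sufficiently small in terms of $M$. Suppose that $\operatorname{Inf}^{\le d_0}_l(F_s)\le\tau_0$ for all $l$ and $s$. That lemma and (7) then give a bounded function $U$ on $H=H_0^d\oplus\mathbb R$ with
$$\mathbb E\,e^{2(U(Y_P)-U(X))}\le5\cdot8^h\le e^{3h},\qquad\Pr\big(U(Y_D)-U(X)\ge k\lambda-2\big)\ge3/4 .$$
Here $P$ and $D$ act on each copy of $H_0$, and as zero on $\mathbb R$. Inequality (5) extends to $H$ by Cauchy–Schwarz, since $\Lambda\ge1$. Lemma D.1 with $K=3h$ now yields
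$$1250h<\tfrac34(k\lambda-2)\le12h+2h\sqrt{96k}<1000h,$$
a contradiction.

Every good $v$ therefore has a coordinate $l$ and a value $s$ with $\operatorname{Inf}_l^{\le d_0}(F_s)>\tau_0$. Label $v$ by this $l$. Influences are convex in the function, and here they are at most one. So at least a fraction $\tau_0/2$ of the edges $e=(v,z)$ satisfy
$$\operatorname{Inf}^{\le d_0}_{\pi_e^{-1}(l)}(\chi_{z,s})\ge\tau_0/2 .$$

For each $z$, list the coordinates with such an influence at least $\tau_0/2$ on some $\chi_{z,s}$. These influences sum to at most $d_0$ for each $s$, so the list has at most $2d_0(2M+1)/\tau_0$ elements. Label $z$ by a random element of its list, and assign all remaining labels arbitrarily. The expected fraction of satisfied edges is at least $\tau_0^2/(8d_0(2M+1))$, which depends only on $h$. □

#### Step 3: replacing the weights by a mask

Expanding the expectations gives
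$$\operatorname{Val}(u)=\sum_{c=1}^{N_0}\alpha_c\big(e^{u(\xi'_c)-u(\xi_c)}-b_c\big)^2,$$
with polynomially many terms. The weights $\alpha_c>0$ are rational and sum to at most $3$, and $b_c\in\{1,2^{hk}\}$. Set
$$S=\rho^3N_0,\qquad N_1=\sum_c\lceil S\alpha_c\rceil,\qquad N_2=N_1+200\rho^2N_1+25S .$$

Give each variable $\xi$ a group of $N_2$ rows and a group of $N_2$ columns. For each term $c$, reveal the value $b_c$ at $\lceil S\alpha_c\rceil$ unused positions of the block $(\xi'_c,\xi_c)$. Call these $N_1$ positions *special*. Reveal the value $1$ at all remaining positions of the diagonal blocks. The mask has polynomial size. It is connected, because the diagonal blocks are fully revealed and the third term of $\operatorname{Val}$ joins every pair of variables.

Suppose the game has value at least $1-\eta$, and take $u$ from Proposition B.1. The matrix equal to $e^{u(\xi')-u(\xi)}$ on each block $(\xi',\xi)$ belongs to $\mathcal A_\rho$. Its residual is at most
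$$S\operatorname{Val}(u)+N_0\rho^2\le4S\,2^{-h}=:\delta^2 .$$

Conversely, suppose that $\operatorname{res}(xy^T)\le S/400$. The data is positive, so we may replace $x,y$ by their absolute values. Put
$$\epsilon^2=\frac{S}{400(N_2-N_1)}\le10^{-4}.$$
At least $N_2-N_1$ columns of each group contain no special position. Given two rows $i,i'$ of that group, one of these columns $j$ has both $x_iy_j$ and $x_{i'}y_j$ in $[1-\epsilon,1+\epsilon]$. The entries of $x$ within a group are therefore positive, with ratios at most $(1+\epsilon)/(1-\epsilon)$. The same holds for $y$.

For each $\xi$, choose a row $i(\xi)$ and a column $j(\xi)$ in its groups with $|x_{i(\xi)}y_{j(\xi)}-1|\le\epsilon$. Put $u(\xi)=\log x_{i(\xi)}$. For $(i,j)$ in the block $(\xi',\xi)$,
$$\frac{e^{u(\xi')-u(\xi)}}{x_iy_j}=\frac{x_{i(\xi')}}{x_i}\cdot\frac{y_{j(\xi)}}{y_j}\cdot\frac1{x_{i(\xi)}y_{j(\xi)}}\in[1-10\epsilon,1+10\epsilon].$$
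At a special position of the term $c$, it follows that
$$\big(e^{u(\xi'_c)-u(\xi_c)}-b_c\big)^2\le3(x_iy_j-b_c)^2+200\epsilon^2\rho^2 .$$
Summing over the special positions gives
$$S\operatorname{Val}(u)\le3S/400+200\epsilon^2\rho^2N_1\le S/100 .$$
By Proposition B.2, the game has value greater than $\varepsilon_0$. Hence a game of value at most $\varepsilon_0$ forces every residual to exceed $S/400=(2^h/1600)\,\delta^2$. This proves Theorem 3. □

## C Proof of Theorem 4 and Corollary 2

The following lemma says that the correction reduces the expected cost of a deficit $p$ to $O(p/R)$.

**Lemma C.1.** *The function $\Phi$ takes values in $[-R,0]$ and is $e^{2R}$-Lipschitz. Let $Z$ be a standard complex Gaussian variable, with $\mathbb E|Z|^2=1$, and let $p\ge0$. Then*
$$\tau=-p+\Phi(\omega(p)Z)-\Phi(Z)$$
*satisfies $\tau\le0$ and $\mathbb Ef(\tau)\le4p/R$.*

*Proof.* By concavity, $x\le\Psi(x)\le R$ on $[0,R]$, which gives the range of $\Phi$. We also have $|1-\Psi'|\le e^R/R$. The radial derivative of the continuous function $\Phi$ is thus at most $R^2$ in absolute value, and its tangential derivative is at most $Re^R/(2\pi)$. The sum of these is at most $e^{2R}$.

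Write $Z=r\,\omega(x)$ with $x$ uniform on $[0,R)$, and let $\theta=\min(1,Rr)$. Then
$$-\tau=(1-\theta)p+\theta\big(\Psi(x+p)-\Psi(x)\big)\ge0 .$$
By (1),
$$f(\tau)\le\mathbf 1_{\theta<1}\min(1,p^2)+\min\big(1,(\Psi(x+p)-\Psi(x))^2\big).$$
Since $\Pr(\theta<1)\le R^{-2}$, the first term has expectation at most $p/R$.

In the second term, the points $x>R-p$ contribute at most $p/R$. All other points satisfy $\Psi(x+p)-\Psi(x)\le p/x$, so they contribute at most
$$\frac1R\int_0^\infty\min(1,p^2/x^2)\,dx=\frac{2p}R.\qquad\square$$

*Proof of Theorem 4.* We keep the notation of Appendix A. For each revealed entry write
$$t^0=\sigma-p,\qquad\sigma=\max(t^0,-1/L),\qquad p\ge0 .$$
Then $g(t^0)=g(\sigma)+2p/L$ and $g(\sigma)\ge\max(f(\sigma),\sigma^2)$. By (3),
$$\sum w\,p\le3L\|\Delta\|_F^2,\qquad\sum w\,g(\sigma)\le6\|\Delta\|_F^2. \tag{8}$$

Let $\varepsilon_{ij}=\|V_i-\omega(\beta_{ij})V_j\|^2$. The scalars $\omega(u^*_\ell)$ are feasible in Step 2, and $|\omega(t)-1|^2\le40\min(t^2,1)\le120f(t)$. Hence
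$$\sum w\,\varepsilon\le120\|\Delta\|_F^2. \tag{9}$$

Now decompose $t_{ij}(\hat u)=\tau+\sigma+\zeta$, where
$$\tau=-p+\Phi(\omega(p)Z_j)-\Phi(Z_j),\qquad\zeta=\Phi(Z_i)-\Phi(\omega(p)Z_j).$$
Since $u^0_i-u^0_j+p=\beta_{ij}+\sigma$, we have
$$\mathbb E|Z_i-\omega(p)Z_j|^2=\|V_i-\omega(\beta_{ij}+\sigma)V_j\|^2\le2\varepsilon+80\sigma^2 .$$
By Lemma C.1, $\tau\le0$, $|\zeta|\le R$, and $\mathbb E\zeta^2\le e^{4R}(2\varepsilon+80\sigma^2)$. The first two facts give
$$|e^{\tau+\sigma+\zeta}-1|\le|e^\tau-1|+e^R|e^\sigma-1|+e^R|\zeta| .$$
Squaring and taking expectations, we obtain
$$\mathbb Ef(t_{ij}(\hat u))\le\frac{12p}R+3e^{2R}g(\sigma)+e^{6R}\big(6\varepsilon+240g(\sigma)\big).$$
We sum with the weights $w$ and apply (8) and (9). The resulting factor is at most $36L/R+(18+720+1440)e^{6R}$. □

*Proof of Corollary 2.* Part (a) follows from Theorem 4 and the projection step of Section 3.1.

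For (b) and (c), observe that $|A^R|$ is within $\|\Delta\|_F$ of $|A|$ on $\Omega$. Part (a), or Theorem 1(b), therefore gives a positive rank-one fit $X$ to $|A^R|$ with the respective factor. In (c), matrices $A$ with zero entries are covered by continuity, since the algorithm does not depend on $A$.

It remains to choose signs $s_\ell\in\{\pm1\}$. For each nonzero revealed entry, give the equation $s_is_j=\operatorname{sign}A^R_{ij}$ the weight $(A^R_{ij})^2$. The signs of the true factors violate weight at most $\|\Delta\|_F^2$, because a violation implies $|A^R_{ij}|\le|\Delta_{ij}|$.

Minimizing the violated weight is the Min UnCut problem, after each equality is replaced by two disequalities through a new variable. The algorithm of [18] approximates it within $O(\sqrt{\log(m+n)})$. If the signs it finds violate weight $W$, then $\hat A_{ij}=s_is_jX_{ij}$ satisfies
$$\operatorname{res}(\hat A)\le2\sum_\Omega\big(X_{ij}-|A^R_{ij}|\big)^2+8W.\qquad\square$$

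## D Technical Lemmas

For a linear map $T$ of norm at most one on a Euclidean space $H$, let $(X,Y_T)$ denote a jointly Gaussian pair of standard Gaussian vectors with $\mathbb E[XY_T^T]=T$.

The first lemma turns a one-sided bound along $P$ into a two-sided bound along $D$. Its gradient estimate is a form of the reverse logarithmic Sobolev inequality; see [19].

**Lemma D.1.** *Let $P,D$ be linear maps on $H$ with $\|P\|<1$ and $\|D\|\le1$ that satisfy (5) on $H$. Let $U:H\to\mathbb R$ be bounded and measurable, and let $K\ge1$. If*
$$\mathbb E\,e^{2(U(Y_P)-U(X))}\le e^K,$$
*then*
$$\mathbb E|U(Y_D)-U(X)|\le4K+2\sqrt{\Lambda K}.$$

*Proof.* Let $\Sigma=I-P^TP$, which is positive definite. We may write $Y_P=P^TX+\Sigma^{1/2}\Gamma$, with $\Gamma$ an independent standard Gaussian vector. Define
$$W(z)=\log\mathbb E\,e^{U(z+\Sigma^{1/2}\Gamma)},\qquad\tilde U(x)=W(P^Tx).$$
These functions are smooth and bounded, with bounded derivatives.

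*The function $\tilde U$ is close to $U$.* Put
$$B=\tilde U(X)-U(X)=\log\mathbb E\big[e^{U(Y_P)-U(X)}\mid X\big].$$
Jensen's inequality gives $\mathbb EB\ge0$ and $\mathbb Ee^{2B}\le e^K$. Hence
$$\mathbb E|B|\le2\,\mathbb EB_+\le\log(1+e^K)\le2K. \tag{10}$$

*The function $\tilde U$ has a small gradient.* Fix $X$, let $z=P^TX$, and consider the probability density $\phi(\Gamma)=e^{U(z+\Sigma^{1/2}\Gamma)-W(z)}$ with respect to the law of $\Gamma$. Differentiating the Gaussian kernel gives
$$\mu:=\Sigma^{1/2}\nabla W(z)=\mathbb E_\Gamma[\phi\,\Gamma].$$
By Jensen's inequality under the density $\phi$, followed by Cauchy–Schwarz,
$$e^{\|\mu\|^2/2}\le\mathbb E_\Gamma\big[\phi\,e^{\langle\mu,\Gamma\rangle/2}\big]\le(\mathbb E_\Gamma\phi^2)^{1/2}e^{\|\mu\|^2/4}.$$
Therefore
$$\|\mu\|^2\le2\log\mathbb E_\Gamma\phi^2=2\log\mathbb E\big[e^{2(U(Y_P)-U(X))}\mid X\big]-4B .$$
Averaging over $X$ gives $\mathbb E\|\mu\|^2\le2K$. Moreover $\nabla\tilde U=P\nabla W$, so
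$$\|\nabla\tilde U\|_P^2=\langle\nabla W,P^TP\,\Sigma\,\nabla W\rangle\le\|\mu\|^2 .$$
Thus $\mathbb E\|\nabla\tilde U(X)\|_P^2\le2K$.

*The function $\tilde U$ changes little along $D$.* Let $D_s=(1-s)D+sI$ for $0\le s\le1$. The Gaussian interpolation formula, (5) and Cauchy–Schwarz give
$$\frac d{ds}\mathbb E\big[\tilde U(X)\tilde U(Y_{D_s})\big]=\mathbb E\big\langle\nabla\tilde U(X),(I-D)\nabla\tilde U(Y_{D_s})\big\rangle\le2\Lambda K .$$
Integrating over $s$ yields $\mathbb E(\tilde U(Y_D)-\tilde U(X))^2\le4\Lambda K$. Applying (10) at both $X$ and $Y_D$ completes the proof. □

For the last lemma, fix an orthonormal basis of $H_0$. Every $F:[q]^d\to\mathbb R$ is a multilinear polynomial in the basis functions of its $d$ coordinates. The influence $\operatorname{Inf}_l^{\le d_0}(F)$ is the sum of the squared coefficients of the monomials of degree at most $d_0$ that involve coordinate $l$. Let $F^{(\alpha)}$ be obtained by multiplying the terms of degree $j$ by $(1-\alpha)^j$. Substituting the coordinates of a vector $X\in H_0^d$ for the basis functions defines $F^{(\alpha)}(X)$.

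We use the invariance principle in the following form [13, Theorem 3.20]. *For every $q$ and all $\alpha,\epsilon'\in(0,1)$, there are $d_0$ and $\tau_0>0$, independent of $d$, with this property. If $F:[q]^d\to[0,1]$ has $\operatorname{Inf}_l^{\le d_0}(F)\le\tau_0$ for all $l$, then for standard Gaussian $X$,*
$$\mathbb E\operatorname{dist}\big(F^{(\alpha)}(X),[0,1]\big)^2\le\epsilon'.$$

**Lemma D.2.** *Let $P,D$ be the chains of Appendix B.2. For every $M$ and $\epsilon>0$ there are $d_0$ and $\tau_0>0$, independent of $d$, such that the following holds. Let $F_s:[q]^d\to[0,1]$, for integers $|s|\le M$, sum to one and satisfy $\operatorname{Inf}_l^{\le d_0}(F_s)\le\tau_0$ for all $l,s$. Then there is a measurable $U:H_0^d\oplus\mathbb R\to\{-M,\dots,M\}$ such that, for $T\in\{P,D\}$ and all $s,s'$,*
$$\big|\Pr\big(U(X)=s,\ U(Y_T)=s'\big)-\langle F_s,T^{\otimes d}F_{s'}\rangle\big|\le\epsilon .$$
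*Here $T$ acts on each copy of $H_0$, and as zero on $\mathbb R$.*

*Proof.* Let $r<1$ bound the norms of $P$ and $D$ on $H_0$. Replacing each $F_s$ by $F_s^{(\alpha)}$ changes the inner products by at most
$$\sup_{j\ge0}r^j\big(1-(1-\alpha)^{2j}\big).$$
Choose $\alpha$ so that this is at most $\epsilon/2$. The discrete and Gaussian pairs have the same means and covariances in each coordinate, and different coordinates are independent. By multilinearity,
$$\mathbb E\big[F_s^{(\alpha)}(X)F_{s'}^{(\alpha)}(Y_T)\big]=\langle F_s^{(\alpha)},T^{\otimes d}F_{s'}^{(\alpha)}\rangle. \tag{11}$$

The polynomials $F_s^{(\alpha)}$ sum to one identically. We can thus define probabilities
$$p_s=\frac{(F_s^{(\alpha)})_+}{\sum_{s'}(F_{s'}^{(\alpha)})_+},\qquad\text{which satisfy}\qquad\sum_s|p_s-F_s^{(\alpha)}|=2\sum_s(F_s^{(\alpha)})_- .$$
By the invariance principle, the last sum has Gaussian $L^2$ norm at most $2(2M+1)\sqrt{\epsilon'}$. Each $p_s$ and each $F_s^{(\alpha)}$ has $L^2$ norm at most one. For $\epsilon'$ small enough, replacing the $F_s^{(\alpha)}$ by the $p_s$ therefore changes the left side of (11) by at most $\epsilon/2$.

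Finally, define $U(x,x_0)$ by using the extra Gaussian coordinate $x_0$ to sample $s$ with probability $p_s(x)$. The extra coordinates of $X$ and $Y_T$ are independent, so the joint law of $U(X)$ and $U(Y_T)$ is given by $\mathbb E[p_s(X)p_{s'}(Y_T)]$. □
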